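# THE WORST CASE OF A CORRECTED GRADIENT METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steepest descent with a Galerkin correction is studied, in exact arithmetic, for a bounded, selfadjoint and positive definite operator equation. The worst-case number of iterations needed for a relative error $\varepsilon\le 1/2$ in the norm of the space is determined up to an additive absolute constant. The upper bound rests on a comparison theorem: on a convex quadratic with a minimizer, from every starting point and after any number of steps, exact line search gives a value no larger than any constant step does. A matching slow problem is constructed. For ordinary steepest descent with condition number $\kappa$, a term of about $\frac{\kappa}{4}\log\kappa$ in the classical count is replaced by $\frac14\log\kappa$, and the latter cannot be removed.

## 1. INTRODUCTION

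Error estimates for gradient methods have a long history [1-8]. We deal with the equation

$$Ax=f, \tag{1}$$

where $A$ is a bounded selfadjoint operator on a real Hilbert space $H$, with extreme spectral points $0<\gamma<\delta$. The solution is denoted by $x^*$.

El-Attar [1] accelerates steepest descent by minimizing, at each step, over the residual direction together with a fixed $n$-dimensional subspace $H_n$. For conjugate gradients this device is known as deflation [9,10]. The resulting iteration is steepest descent for a reduced operator $W$, whose extreme spectral points $\sigma,\eta$ lie in $[\gamma,\delta]$. We assume $\sigma<\eta$ and put

$$\kappa=\frac{\eta}{\sigma},\qquad q=\frac{\eta-\sigma}{\eta+\sigma}. \tag{2}$$

By the theorem of Kantorovich [2], each step multiplies the energy norm of the error by at most $q$. Passing to the norm of $H$ gives

$$\|x^*-x_k\|\le\frac{q^k}{\sqrt{\gamma\sigma}}\|f-Ax_0\|,\qquad \|x^*-x_k\|\le\sqrt{\frac{\eta}{\gamma}}\;q^k\|x^*\|. \tag{3}$$

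The first inequality is the main result of [1]. It is printed there with $\delta$ in place of $\sigma$, and Example 1 below shows that the printed form fails.

The factor $q$ is attained in two dimensions. Akaike [3] and Forsythe [4] showed that the iteration becomes two-dimensional in the limit, and Pronzato, Wynn and Zhigljavsky [5] extended this to Hilbert space. The residual norm is studied in [6]. De Klerk, Glineur and Taylor obtained the sharp contraction of function values for smooth strongly convex functions [7], and one-step bounds for distances [8].

These results do not determine the number of iterations needed in the norm of $H$. Even a constant factor left open in (3) is worth order $\kappa$ iterations.

In this paper, we find how far (3) can be improved. For $0<\varepsilon\le1/2$, the worst-case number of iterations needed for $\|x^*-x_k\|\le\varepsilon\|x^*\|$ is shown to be $K+O(1)$, where

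$$K=\frac{\log\big(\sqrt{\sigma/\gamma}\,/\varepsilon\big)}{\log(1/q)}+\frac14\log\kappa . \tag{4}$$

We also show that, for reductions by a factor of at least five, the first estimate in (3) overstates the worst-case count by $\sqrt{\kappa/2}+O(\kappa^{1/4})$ iterations. The main tool is a comparison between exact line search and constant steps which holds for each individual problem (Theorem 1). To our knowledge, these results are new even for $n=0$.

Logarithms are natural, and all constants denoted by $C$, $C_1$ or $O(\cdot)$ are absolute.

## 2. THE CORRECTED GRADIENT METHOD

We recall the reduction used in [1]; see also [10]. Let $Q$ be the orthogonal projector onto $H'=H\ominus H_n$. For $y\in H$, let $Zy$ be the unique element of $y+H_n$ with $AZy\in H'$. Write $r_k=f-Ax_k$. The method starts from the element $x_0\in H_n$ for which $r_0\in H'$, and continues by

$$x_{k+1}=x_k+\tau_kZr_k,\qquad \tau_k=\frac{\|r_k\|^2}{(Wr_k,r_k)},\qquad W=AZ|_{H'} . \tag{5}$$

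If a residual vanishes, the iterates stay fixed. For $n=0$ this is ordinary steepest descent from $x_0=0$.

For $r\in H'$ we have $ZQA^{-1}r=A^{-1}r$, so that $W^{-1}=QA^{-1}|_{H'}$. All residuals lie in $H'$. Hence the vectors $v_k=Q(x^*-x_k)$ satisfy $v_0=Qx^*$ and

$$r_k=Wv_k,\qquad v_{k+1}=v_k-\tau_kr_k,\qquad (r_{k+1},r_k)=0. \tag{6}$$

Put $E(v)=(Wv,v)$ and $E_k=E(v_k)$. Then

$$E_k=(A(x^*-x_k),x^*-x_k)\ge\gamma\|x^*-x_k\|^2. \tag{7}$$

Since $E_k-E_{k+1}=\tau_k\|r_k\|^2$, expanding $\|v_{k+1}\|^2$ gives

$$\|v_k\|^2-\|v_{k+1}\|^2=\tau_k(E_k+E_{k+1}). \tag{8}$$

Examples for (6) can be lifted to examples for (5). Suppose that $W$ has extreme spectral points $\sigma,\eta$ and a unit eigenvector $\psi$ for $\sigma$, and let $v_0$ be given. Adjoin a unit vector $\phi$ orthogonal to $H'$. On the plane spanned by $\phi$ and $\psi$, choose a symmetric operator $B$ with eigenvalues $1/\gamma,\,1/\delta$ and with $(B\psi,\psi)=1/\sigma$.

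Let $A^{-1}$ equal $B$ on this plane and $W^{-1}$ on its complement. Take $H_1=\operatorname{span}\{\phi\}$ and $x^*=v_0$. Then $A$ has extreme spectral points $\gamma,\delta$, and its reduced operator is $W$. By the Cayley-Hamilton theorem,

$$\|B\psi\|^2=\frac{\gamma+\delta-\sigma}{\gamma\delta\sigma}\ge\frac{1-\sigma/\eta}{\gamma\sigma}\ge\frac{q}{\gamma\sigma}.$$

Consequently,

$$\|x^*-x_k\|^2=\|A^{-1}r_k\|^2\ge\frac{q}{\gamma\sigma}\,(r_k,\psi)^2. \tag{9}$$

For $n>1$, adjoin $n-1$ further eigenvectors with eigenvalue $\gamma$ and include them in $H_n$. For $n=0$, where $\gamma=\sigma$ and $\delta=\eta$, inequality (9) holds with $A=W$.

## 3. RATE OF CONVERGENCE

In this section and the next, $W$ is any bounded, selfadjoint and nonnegative operator, and $\{v_k\}$ is the steepest descent sequence (6).

A greedy step need not remain advantageous later. We show, however, that no constant step can overtake exact line search, even if it is chosen with full knowledge of $W$, $v_0$ and $k$.

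**Theorem 1:**

For every $v_0$, every $k\ge0$ and every real $\tau$,

$$E_k\le E\big((I-\tau W)^kv_0\big). \tag{10}$$

**Proof:**

We use induction on $k$. The cases $k\le1$ hold because $\tau_0$ minimizes $E$ along $r_0$. The cases $r_0=0$ and $\tau\le0$ are immediate. Let therefore $k\ge2$, $r_0\ne0$ and $\tau>0$, and define

$$G(t,u)=E\big((I-uW)^{k-1}(I-tW)v_0\big).$$

It suffices to find $u$ with $G(\tau_0,u)\le G(\tau,\tau)$, because the induction hypothesis applied to $v_1$ gives $E_k\le G(\tau_0,u)$. We shall move $t$ from $\tau$ to $\tau_0$ and adjust $u$ so that $G$ does not increase.

Let $\mu$ be the spectral measure of $r_0$ with respect to $W$. It is supported in $[0,\infty)$, and

$$G_t=-2\int(1-tx)(1-ux)^{2k-2}d\mu,\qquad G_u=-2(k-1)\int(1-tx)^2(1-ux)^{2k-3}d\mu .$$

If a function $g$ satisfies $(1-tx)\big(g(x)-g(1/t)\big)\ge0$ for all $x\ge0$, then

$$\int(1-tx)g(x)\,d\mu\ \ge\ g(1/t)\int(1-tx)\,d\mu=g(1/t)\Big(1-\frac{t}{\tau_0}\Big)\|r_0\|^2. \tag{11}$$

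i) Let $\tau\le\tau_0$. For $t\in[\tau,\tau_0]$, keep the product of the steps fixed: $tu^{k-1}=\tau^k$, with $0<u\le t$. Then $du/dt=-u/((k-1)t)$, and along this curve

$$\frac{dG}{dt}=-2\Big(1-\frac ut\Big)\int(1-tx)g(x)\,d\mu,\qquad g(x)=(1-ux)^{2k-3}.$$

The function $g$ is decreasing, and $g(1/t)\ge0$. By (11) the integral is nonnegative, so $G$ does not increase as $t$ rises to $\tau_0$.

ii) Let $\tau>\tau_0$. For $t\in[\tau_0,\tau]$, keep the sum of the steps fixed: $t+(k-1)u=k\tau$, so that $u\ge t$. Along this line

$$\frac{dG}{dt}=2(u-t)\int(1-tx)g(x)\,d\mu,\qquad g(x)=x(1-ux)^{2k-3}.$$

This $g$ is nonnegative on $[0,1/u]$. It is nonpositive and decreasing on $[1/u,\infty)$, which contains $1/t$. Thus (11) applies, with $g(1/t)\le0$ and $1-t/\tau_0\le0$. The integral is again nonnegative, so $G$ does not increase as $t$ falls to $\tau_0$. ∎

The choice $\tau=2/(\sigma+\eta)$ in (10) recovers the bound $E_k\le q^{2k}E_0$. To estimate $E_k$ in terms of $\|v_0\|$, we use a slightly shorter step. Such logarithmic shortening is familiar from the analysis of constant-step methods [11].

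Let $0\le\sigma<\eta$ and $0<\xi<\eta/e$, and set

$$\lambda=\max\{\sigma,e\xi\},\qquad p=\frac{\eta-\lambda}{\eta+\lambda},\qquad \ell=\log\frac\eta\lambda,\qquad T=\frac{\log(\lambda/\xi)}{2\log(1/p)}+\frac\ell4 . \tag{12}$$

In the proofs we scale to $\eta=1$. Then

$$2\lambda\le\log\frac1p\le\frac{2\lambda}{1-\lambda},\qquad 4T\ge\frac1\lambda-1+\ell . \tag{13}$$

**Theorem 2:**

If the spectrum of $W$ lies in $[\sigma,\eta]$, then $E_k\le\xi\|v_0\|^2$ for all $k\ge T+1$.

**Proof:**

Take $\tau=1+p\lambda^{1/(2k)}$ and $\Phi(x)=x(1-\tau x)^{2k}$. By Theorem 1, it suffices to show that $\Phi\le\xi$ on $[\sigma,1]$. On $[1/\tau,1]$ the function increases, and $\Phi(1)=\lambda p^{2k}\le\xi$.

We have $\lambda^{1/(2k)}\ge1-\ell/(2k)$. Also, by (13), $4k\ge1/\lambda+3+\ell\ge(1+\lambda)(1/\lambda+\ell)$. Therefore

$$2k\tau\ge\frac{4k}{1+\lambda}-\ell\ge\frac1\lambda. \tag{14}$$

If $\lambda=e\xi$, then on $[0,1/\tau]$ we get $\Phi(x)\le xe^{-2k\tau x}\le1/(2ek\tau)\le\xi$.

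If $\lambda=\sigma$, then (14) places the critical point $1/((2k+1)\tau)$ to the left of $\lambda$, so $\Phi$ decreases on $[\lambda,1/\tau]$. Moreover,

$$0<1-\tau\lambda=p\big(1+\lambda(1-\lambda^{1/(2k)})\big)\le p\,e^{\lambda\ell/(2k)} .$$

Hence $\Phi(\lambda)\le\lambda p^{2k}e^{\lambda\ell}\le\lambda p^{2k-\ell/2}\le\xi$. ∎

## 4. CONSTRUCTION OF A SLOW PROBLEM

We now show that Theorem 2 loses only a bounded number of iterations. The idea is to add a band of spectrum which contributes little to the error but much to the residual. While this band decays, the steps are too short on average for the slowest component.

**Theorem 3:**

There is an absolute constant $C$ with the following property. For all parameters in (12), there are an operator $W$ with extreme spectral points $\lambda,\eta$, a unit eigenvector $\psi$ for $\lambda$, and a vector $v_0$, such that

$$E_k\ge p\lambda\,(v_k,\psi)^2>\xi\|v_0\|^2\qquad\text{for all } 0\le k\le T-C. \tag{15}$$

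**Proof:**

The first inequality is clear. Let $\eta=1$ and $b=1/100$.

If $\lambda>b$, take $W=\operatorname{diag}(\lambda,1)$ and $r_0=(1,1)$. Then $r_k=p^k(1,\pm1)$, and

$$\frac{(v_k,\psi)^2}{\|v_0\|^2}=\frac{p^{2k}}{1+\lambda^2}>p^{2k+1}.$$

Since $\ell/4<2$, this proves (15) with $C=3$. For $\lambda\le b$ we proceed in five steps.

**Step 1. Specify the operator.** Let $\nu$ be the measure on $[0,b]$ consisting of a unit atom at $s=0$ and the density $s^2/\lambda$. On $L^2(\nu)\oplus\mathbb R$, let $W$ multiply the first component by $\lambda+s$ and the second by $1$. Let $\psi$ be the indicator of the atom. Take $r_0=(1,a_0)$ and $v_0=W^{-1}r_0$, with $a_0>0$ to be chosen.

By induction, each residual has nonzero components at both $\lambda$ and $1$, so that $1<\tau_j<1/\lambda$. We may write $r_j=(X_jh_j,(-1)^ja_j)$, where

$$X_j=\prod_{i<j}(1-\lambda\tau_i),\qquad a_j=a_0\prod_{i<j}(\tau_i-1),$$

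$$h_j(s)=\prod_{i<j}(1-t_is),\qquad t_i=\frac{\tau_i}{1-\lambda\tau_i}.$$

Let $s_j$ and $V_j$ be the mean and variance of $s$ under the probability measure $h_j^2\,d\nu/\|h_j\|^2$. The imbalance between the two components of the residual is measured by

$$z_j=\log\frac{a_j}{X_j\|h_j\|}.$$

Choosing $a_0$ is the same as choosing $z_0$. We require $|z_0|\le1/2$.

**Step 2. Bound the imbalance.** Suppose that $|z_j|\le1$. Then $1/\tau_j\ge a_j^2/\|r_j\|^2\ge1/(1+e^2)$. Hence $1<t_j<10$, and $0.9\le1-t_js\le1$ on $[0,b]$.

The relation $(r_j,r_{j+1})=0$ reads $a_ja_{j+1}=X_jX_{j+1}(h_j,h_{j+1})$. Equivalently,

$$z_j+z_{j+1}=-\zeta_j,\qquad \zeta_j=\frac12\log\Big(1+\frac{t_j^2V_j}{(1-t_js_j)^2}\Big)\le t_j^2V_j . \tag{16}$$

The function $(1-t_js)^2$ is at most $1$, and its derivative is at most $-t_j$. Taking covariance and mean under the same probability measure, we get

$$s_j-s_{j+1}=-\frac{\operatorname{Cov}\big(s,(1-t_js)^2\big)}{\operatorname{Mean}\big((1-t_js)^2\big)}\ge t_jV_j .$$

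Therefore

$$0\le\zeta_j\le10(s_j-s_{j+1}). \tag{17}$$

By induction, $|z_j|\le1/2+10b<1$ for every $j$. Thus (16) and (17) hold at all steps.

**Step 3. Estimate the decay of the band.** Since $t_i>1$, the function $h_j(s)^2e^{2js}$ is nonincreasing on $[0,b]$. Extend it by zero for $s>b$. For $j\ge1$, the density proportional to $s^2e^{-2js}$ on $(0,\infty)$ has mean $3/(2j)$. Multiplying it by a nonincreasing function, or adding an atom at zero, cannot raise the mean. We also have $h_j^2\le e^{-2js}$. Hence

$$s_j\le\min\Big\{b,\frac{3}{2j}\Big\},\qquad \|h_j\|^2\le1+\frac1{4\lambda j^3},\qquad \|h_0\|^2=1+\frac{b^3}{3\lambda}. \tag{18}$$

**Step 4. Choose the starting vector.** From (16),

$$(-1)^jz_j=z_0+\sum_{i<j}(-1)^i\zeta_i .$$

Each term depends continuously on $z_0$. By (17) and (18), the series converges uniformly for $|z_0|\le1/2$, and its sum has modulus at most $0.1$. The intermediate value theorem gives a $z_0$ for which $z_j\to0$. We fix this choice. Estimating the tail of the series by (17), we obtain

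$$|z_j|\le10s_j\qquad\text{for all } j. \tag{19}$$

**Step 5. Evaluate the delay.** Put

$$w_j=\log\frac{\tau_j-1}{1-\lambda\tau_j}=z_{j+1}-z_j+\log\frac{\|h_{j+1}\|}{\|h_j\|}.$$

The last ratio lies in $[1-t_js_j,1]$, so its logarithm has modulus at most $12s_j$. With (19), this gives $|w_j|\le32s_j<1$. By (18), $\sum_j w_j^2=O(1)$.

The sum of the $w_j$ telescopes. For $k\ge\lambda^{-1/3}$, (18) and (19) give

$$\sum_{j<k}w_j\le-\frac\ell2+O(1).$$

From the identity $(1-\lambda\tau_j)(1+\lambda e^{w_j})=1-\lambda$, we have

$$\log\frac{1-\lambda\tau_j}{p}=-\log\Big(1+\frac{\lambda(e^{w_j}-1)}{1+\lambda}\Big)\ge-\frac{\lambda}{1+\lambda}(w_j+w_j^2).$$

Summation yields

$$X_k^2\ge p^{2k}\exp\big(\lambda\ell-O(\lambda)\big),\qquad k\ge\lambda^{-1/3}. \tag{20}$$

Now $(v_k,\psi)=X_k/\lambda$. Since $a_0^2\le e\|h_0\|^2$, we also have

$$\|v_0\|^2\le\lambda^{-2}+b/\lambda+a_0^2\le\lambda^{-2}(1+\lambda).$$

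As $\log(1/p)=2\lambda+O(\lambda^3)$, inequality (20) gives an absolute constant $C_1$ with

$$p\,(v_k,\psi)^2>p^{2(k-\ell/4+C_1)}\|v_0\|^2,\qquad k\ge\lambda^{-1/3}.$$

For $k\le T-C_1$, the right side is at least $(\xi/\lambda)\|v_0\|^2$.

If $\lfloor T-C_1\rfloor\ge\lambda^{-1/3}$, then (15) holds at $k=\lfloor T-C_1\rfloor$. It holds at all earlier steps as well, because $X_k$ is positive and decreasing. Otherwise, (13) gives $T<C_1+1+(4T+1)^{1/3}$. Then $T$ is bounded by an absolute constant, and (15) is vacuous once $C$ is large enough. ∎

The continuous spectrum is only a convenience. The first $k$ step lengths and $\|v_0\|$ depend only on the moments of order at most $2k+1$ of the spectral measure of $v_0$. Replacing its continuous part by the Gauss rule with $\lceil T\rceil+1$ nodes gives a matrix example.

## 5. ITERATION COUNTS AND EXAMPLES

We return to equation (1). Fix $0<\gamma\le\sigma<\eta\le\delta$ and $n\ge1$, or $n=0$ with $\gamma=\sigma$ and $\delta=\eta$. A *problem* is a triple $(A,H_n,f)$ with these parameters.

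**Theorem 4:**

Let $0<\varepsilon\le1/2$, and let $K$ be given by (4).

i) For every problem, $\|x^*-x_k\|\le\varepsilon\operatorname{dist}(x^*,H_n)\le\varepsilon\|x^*\|$ for all $k\ge K+1$.

ii) For some problem, $\|x^*-x_k\|>\varepsilon\|x^*\|$ for all $0\le k\le K-C$.

**Proof:**

Take $\xi=\gamma\varepsilon^2$ in (12). Then $\lambda=\sigma$, $p=q$ and $T=K$. Part i) follows from Theorem 2 and (7), since $\|v_0\|=\operatorname{dist}(x^*,H_n)$.

For part ii), lift the example of Theorem 3 as in Section 2. By (9) and (15),

$$\|x^*-x_k\|^2\ge\frac{q\sigma}{\gamma}(v_k,\psi)^2>\varepsilon^2\|v_0\|^2=\varepsilon^2\|x^*\|^2. \qquad ∎$$

We turn to the estimate of [1], in which the error is compared with the initial residual.

**Theorem 5:**

Let $0<\varepsilon\le1/5$ and

$$K'=\frac{\log(1/\varepsilon)}{\log(1/q)}-\sqrt{\frac\kappa2}.$$

i) For every problem, $\|x^*-x_k\|\le\varepsilon\|r_0\|/\sqrt{\gamma\sigma}$ for all $k\ge K'+\frac14\log\kappa+3$.

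ii) For some problem, this inequality fails for all $0\le k\le K'-C\kappa^{1/4}$.

**Proof:**

Scale to $\eta=1$, so that $\sigma=1/\kappa$.

i) Assume $r_0\ne0$. From (8) and $E_j\ge\sigma\|v_j\|^2$,

$$\|v_1\|^2\le\frac{1-\sigma\tau_0}{1+\sigma\tau_0}\|v_0\|^2\le e^{-2\sigma\tau_0}\|v_0\|^2 .$$

On $[\sigma,1]$ we have $\sigma^2/x^2\le\sigma/x\le1+\sigma-x$. Hence

$$\sigma^2\|v_0\|^2\le(1+\sigma-1/\tau_0)\|r_0\|^2\le e^{\sigma-1/\tau_0}\|r_0\|^2.$$

Since $2\sigma\tau_0+1/\tau_0\ge2\sqrt{2\sigma}$, it follows that

$$\sigma^2\|v_1\|^2\le\theta\|r_0\|^2,\qquad \theta=e^{\sigma-2\sqrt{2\sigma}}\in(e^{-2},1).$$

Apply Theorem 2 to the sequence starting at $v_1$, with $\xi=\sigma\varepsilon^2/\theta\le\sigma/e$. By (13),

$$T\le\frac{\log(1/\varepsilon)}{\log(1/q)}+\frac{\kappa-1}{4}\log\theta+\frac14\log\kappa\le K'+\frac14\log\kappa+1 .$$

For $k\ge T+2$ we obtain $E_k\le\varepsilon^2\|r_0\|^2/\sigma$, and (7) gives the claim.

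ii) By (9) and $\log(1/q)\ge2\sigma$, it suffices to find $W$ and $r_0$ with

$$|(r_k,\psi)|\ge q^k\ \text{ for all }k,\qquad \log\|r_0\|^2\le2\sqrt{2\sigma}+O(\sigma^{3/4}). \tag{21}$$

If $\sigma$ exceeds a fixed positive constant, $W=\operatorname{diag}(\sigma,1)$ and $r_0=(1,1)$ will do. For small $\sigma$, put

$$\alpha=(2\sigma)^{1/4},\qquad \omega=\frac{1+\sigma}{2},\qquad W=\operatorname{diag}(\sigma,\omega,1).$$

We prescribe $r_2=(1,\beta,1)$. Then $\tau_2=1/\omega$, and $r_k=q^{k-2}(1,0,\pm1)$ for $k\ge3$.

The earlier residuals are built backwards. If $m>0$ is not an eigenvalue and

$$\big((mI-W)^{-1}r_{j+1},r_{j+1}\big)=0, \tag{22}$$

then $r_j=m(mI-W)^{-1}r_{j+1}$ is orthogonal to $r_{j+1}$. The steepest descent step from $r_j$ therefore has length $1/m$ and produces $r_{j+1}$.

For $j=1$, take $m=1-\alpha$ and solve (22) for $\beta$:

$$\beta^2=(m-\omega)\Big(\frac1\alpha-\frac1{m-\sigma}\Big)>0.$$

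The squared coordinates of $r_1$ are then

$$c_1=1+O(\alpha^4),\qquad c_2=O(\alpha^{-1}),\qquad c_3=\alpha^{-2}(1-\alpha)^2.$$

For $j=0$, equation (22) reads

$$\frac{c_1}{m-\sigma}=\frac{c_2}{\omega-m}+\frac{c_3}{1-m},$$

and it has a root $m\in(\sigma,\omega)$. The right side is at least $c_3$, so $m-\sigma=O(\alpha^2)$. Substituting this back gives $m-\sigma=\alpha^2(1+O(\alpha))$.

Since $\sigma=\alpha^4/2$, the squared coordinates of $r_0$ are

$$1+\alpha^2+O(\alpha^3),\qquad O(\alpha^3),\qquad \alpha^2+O(\alpha^3).$$

The first coordinates of $r_0,r_1,r_2$ are at least $1$. This proves (21). ∎

**Example 1:** Let $A=\operatorname{diag}(1,3,100)$ and $f=(1,1,0)$, and let $H_1$ be the third coordinate axis. Then $q=1/2$ and $\|x^*-x_k\|=2^{-k}\sqrt{10}/3$. The constant $1/\sqrt{\gamma\delta}$ printed in [1] would give the smaller bound $2^{-k}\sqrt2/10$.

**Example 2:** Consider ordinary steepest descent, $n=0$. Table 1 evaluates the formulas above. Its last row is the exact count for $A=\operatorname{diag}(1,\kappa)$ and $f=(1,1)$.

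Table 1. Iterations for relative error $\varepsilon=10^{-2}$.

| | $\kappa=10^2$ | $\kappa=10^4$ | $\kappa=10^6$ |
|---|---|---|---|
| guaranteed by (3) | 346 | 46052 | 5756463 |
| guaranteed by Theorem 4 | 233 | 23030 | 2302590 |
| two-dimensional example | 231 | 23026 | 2302586 |

The logarithmic term in (4) cannot be seen in two dimensions. There $r_{k+2}$ is parallel to $r_k$, so $\|v_{k+2}\|\le q^2\|v_k\|$, and (8) gives $\|v_k\|\le q^{k-1}\|v_0\|$.

In any dimension, the constant step $2/(\sigma+\eta)$ multiplies the norm of the error by at most $q$ at each step. Theorem 4 therefore also shows that Theorem 1 becomes false if the energy is replaced by the norm of $H$.

**Example 3:** Let $F$ be a convex quadratic with Hessian of norm at most $L$, and with a minimizer within distance $R$ of the starting point. For $0<\varepsilon<1/(2e)$, apply Theorems 2 and 3 with $\sigma=0$, $\eta=L$ and $\xi=2\varepsilon L$. In the worst case, exact line search needs

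$$\frac1{8e\varepsilon}+\frac14\log\frac1\varepsilon+O(1)$$

iterations to reach $F(x_k)-\min F\le\varepsilon LR^2$.

## 6. CONCLUSION

For relative errors $\varepsilon\le1/2$, the worst-case iteration count of the corrected gradient method has been found up to an additive absolute constant. No estimate depending only on $\gamma,\sigma,\eta,\delta$ and $n$ can improve Theorem 4 by more than a bounded number of steps.

On convex quadratics, exact line search never loses in energy to a constant step. By Theorems 1 and 3 and the proof of Theorem 2, its worst-case count for reaching $E_k\le\xi\|v_0\|^2$ agrees, within a bounded number of steps, with that of the best constant step tuned to $\sigma,\eta,\xi$.

The constant $C$ has not been optimized. For the estimate in terms of the initial residual, a gap of order $\kappa^{1/4}$ iterations remains.

## REFERENCES

[1] R.A. El-Attar, "A Gradient Method in Hilbert Space", Faculty of Engineering, Alexandria University.

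[2] L.V. Kantorovich, "Functional Analysis and Applied Mathematics", *Uspekhi Mat. Nauk*, vol. 3, no. 6, pp. 89-185, 1948.

[3] H. Akaike, "On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method", *Ann. Inst. Statist. Math.*, vol. 11, pp. 1-16, 1959.

[4] G.E. Forsythe, "On the Asymptotic Directions of the s-Dimensional Optimum Gradient Method", *Numer. Math.*, vol. 11, pp. 57-76, 1968.

[5] L. Pronzato, H.P. Wynn and A.A. Zhigljavsky, "Asymptotic Behaviour of a Family of Gradient Algorithms in $\mathbb R^d$ and Hilbert Spaces", *Math. Prog.*, vol. 107, pp. 409-438, 2006.

[6] J. Nocedal, A. Sartenaer and C. Zhu, "On the Behavior of the Gradient Norm in the Steepest Descent Method", *Comput. Optim. Appl.*, vol. 22, pp. 5-35, 2002.

[7] E. de Klerk, F. Glineur and A.B. Taylor, "On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions", *Optimization Letters*, vol. 11, pp. 1185-1199, 2017.

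[8] E. de Klerk, F. Glineur and A.B. Taylor, "Worst-Case Convergence Analysis of Inexact Gradient and Newton Methods Through Semidefinite Programming Performance Estimation", *SIAM J. on Optimization*, vol. 30, pp. 2053-2082, 2020.

[9] R.A. Nicolaides, "Deflation of Conjugate Gradients with Applications to Boundary Value Problems", *SIAM J. on Numerical Analysis*, vol. 24, pp. 355-365, 1987.

[10] K. Kahl and H. Rittich, "The Deflated Conjugate Gradient Method: Convergence, Perturbation and Accuracy", arXiv:1209.1963.

[11] A.B. Taylor, J.M. Hendrickx and F. Glineur, "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods", *Math. Prog.*, vol. 161, pp. 307-345, 2017.
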